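# CONJUGATE GRADIENT FORMULAS OF FINITE MEMORY CANNOT REPLACE VANISHING PARAMETERS IN THE RELAXED HYBRID STEEPEST DESCENT METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nimana, Paeko and Petrot proved strong convergence of a relaxed hybrid steepest descent method whose conjugate gradient parameters tend to zero. We ask whether these parameters can be computed instead by a conjugate gradient rule, that is, by a function of inner products of gradients and directions which reproduces the linear conjugate gradient method. For every sequence of positive step sizes, we construct one problem in $\mathbb R^{m+3}$ on which all rules that keep $m$ previous gradients and directions generate the same divergent sequence. For unlimited memory and step sizes $n^{-a}$, $0<a\le1$, a rule that converges on every problem exists if and only if $a\ge1/2$. On problems whose gradient does not vanish on the bounded constraint set, an explicit formula with $m=1$ always converges when $a>1/2$, whereas no rule does so when $a<1/2$.

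2020 *Mathematics Subject Classification.* 47H09, 65K10, 90C25.

*Key words and phrases.* Hybrid steepest descent, conjugate gradient formula, nonexpansive operator, counterexample, step-size threshold.

## 1. Introduction

Let $H$ be a real Hilbert space. We are concerned with the problem

$$\begin{array}{ll}\text{minimize}& f(x)\\ \text{subject to}& x\in C:=X\cap \mathrm{Fix}(T),\end{array}\tag{1.1}$$

whose data satisfy the following conditions:

(A1) $f:H\to\mathbb R$ is $\sigma$-strongly convex and has an $L$-Lipschitz gradient.

(A2) $T:H\to H$ is nonexpansive.

(A3) $X$ is closed, convex and bounded, and $C\ne\emptyset$.

Yamada's hybrid steepest descent method [15] minimizes $f$ over $\mathrm{Fix}(T)$ by alternating gradient steps with evaluations of $T$. Iiduka and Yamada [11] replaced the negative gradient by the direction

$$d_1=-g_1,\qquad d_n=-g_n+\beta_nd_{n-1},\qquad\text{where } g_n:=\nabla f(x_n).\tag{1.2}$$

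Nimana, Paeko and Petrot [12] then added a relaxation and a projection:

$$x_{n+1}=P_X\big((1-\lambda_n)x_n+\lambda_nT(x_n+\mu\alpha_nd_n)\big).\tag{1.3}$$

They obtained strong convergence for all vanishing, nonsummable step sizes $\alpha_n$, provided that $\beta_n\to0$.

The last condition is also imposed in [8, 11, 14]. It sets these methods apart from conjugate gradient methods in the usual sense, which compute $\beta_n$ by a formula that is exact for quadratic functions. Many such formulas are surveyed in [5]. The earlier work closest to ours is that of Iiduka [9], who inserted the Fletcher–Reeves, Polak–Ribière–Polyak, Hestenes–Stiefel and Dai–Yuan formulas into a related method and pointed out that the iterates may miss the solution. In [10], classical formulas are combined with a line search to find a fixed point, with no objective to be minimized over the fixed point set. These results leave open whether a better formula could be used in (1.3).

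This paper answers that question for all rules that use only inner products of gradients and directions and reproduce the linear conjugate gradient method (Definition 2.4).

1. If the rule keeps a bounded number of vectors, no choice of step sizes guarantees convergence (Theorem 3.2).
2. If $\alpha_n\ge cn^{-a}$ with $c>0$ and $a<1/2$, unlimited memory does not help, even when $\nabla f$ has no zero in $X$ (Theorem 3.3).
3. The exponent $1/2$ is sharp. Keep the remaining parameter conditions of [12]. If $\alpha_n=o(n^{-1/2})$ and $\nabla f$ has no zero in $X$, an explicit one-step formula converges (Theorem 4.1). If $\alpha_n=O(n^{-1/2})$, a rule of unlimited memory converges on every problem (Theorem 4.2).

Both counterexamples prescribe a trajectory first and fit the data to it afterwards. This strategy was used by Powell [13] for a nonconvex conjugate gradient example, and by Goujaud, Taylor and Dieuleveut [4] for the heavy-ball method. Our trajectories are chosen so that no rule can distinguish them from a run of the linear conjugate gradient method.

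## 2. Preliminaries

Standard facts on convex functions and nonexpansive operators can be found in [2]. We write $x^*$ for the solution of (1.1), $u$ for the minimizer of $f$ over $H$, and $\gamma_n:=\mu\alpha_n$. By (A1),

$$\sigma\|x-u\|\le\|\nabla f(x)\|\le L\|x-u\|\qquad(x\in H).\tag{2.1}$$

We call $(\alpha_n)$ and $(\lambda_n)$ *admissible* if $\alpha_n\in(0,1]$, $\alpha_n\to0$, $\sum_n\alpha_n=\infty$, and $(\lambda_n)\subset[\eta,1-\eta]$ for some $\eta>0$.

**Proposition 2.1** ([12, Theorem 3.2]). *Assume (A1)–(A3). Let $(\alpha_n),(\lambda_n)$ be admissible, $\mu\in(0,2\sigma/L^2)$, and $0\le\beta_n\to0$. Then, for every $x_1\in H$, the sequence defined by (1.2) and (1.3) converges strongly to $x^*$.*

The operators and the objective in our examples will come from Kirszbraun's theorem and the Moreau envelope.

**Proposition 2.2** (see [2]).

(i) *A Lipschitz map from a subset of $H$ into $H$ extends to $H$ with the same constant.*

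(ii) *Let $\phi:H\to\mathbb R$ be convex and continuous, and let $t>0$. The function $\phi^t(x):=\min_y\{\phi(y)+\|x-y\|^2/(2t)\}$ is convex and has a $(1/t)$-Lipschitz gradient. Moreover, $\nabla\phi^t(x)=(x-y)/t$, where $y$ is the minimizer.*

For $\xi\in H$, put
$$\Phi_{\lambda,\xi}(x):=P_X\big((1-\lambda)x+\lambda T(x+\xi)\big),\qquad \Phi_\lambda:=\Phi_{\lambda,0}.$$
Thus (1.3) reads $x_{n+1}=\Phi_{\lambda_n,\gamma_nd_n}(x_n)$. Nonexpansiveness of $P_X$ and $T$ gives

$$\|\Phi_{\lambda,\xi}(x)-\Phi_{\lambda',\xi'}(x)\|\le\|\xi-\xi'\|+|\lambda-\lambda'|\big(\|Tx-x\|+\|\xi'\|\big).\tag{2.2}$$

We need three further standard properties of these maps.

**Proposition 2.3.** *Assume (A2) and (A3), let all relaxation parameters lie in $[\eta,1-\eta]$, and put $\kappa:=\eta/2$.*

(i) *Each $\Phi=\Phi_{\lambda,\xi}$ satisfies*
$$\|\Phi x-\Phi y\|^2\le\|x-y\|^2-\kappa\|(x-\Phi x)-(y-\Phi y)\|^2.$$

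(ii) $\mathrm{Fix}(\Phi_\lambda)=C$.

(iii) *If $\bar x_0\in X$ and $\bar x_{k+1}=\Phi_{\lambda_k}(\bar x_k)$, then $\|\bar x_{N+1}-\bar x_N\|\le \operatorname{diam}(X)/(\eta\sqrt{\kappa N})$ for $N\ge1$.*

*Proof.* The map $S:=(1-\lambda)I+\lambda T(\cdot+\xi)$ satisfies the inequality in (i) with the coefficient $(1-\lambda)/\lambda\ge\eta$, and $P_X$ satisfies it with the coefficient $1$. Adding the two inequalities gives (i).

Clearly $C\subset\mathrm{Fix}(\Phi_\lambda)$. If $\xi=0$ and $\Phi_\lambda x=x$, then $x\in X$ and, for $y\in C$,
$$\|x-y\|^2\le\|Sx-y\|^2\le\|x-y\|^2-\eta\|x-Sx\|^2.$$
Hence $Tx=x$, which proves (ii).

For (iii), put $p_k:=(\bar x_{k+1}-\bar x_k)/\lambda_k$. The vector $\nu_{k+1}:=T\bar x_k-\bar x_k-p_k$ is normal to $X$ at $\bar x_{k+1}$, so $\langle\nu_{k+2}-\nu_{k+1},p_{k+1}\rangle\ge0$. Therefore
$$\|p_{k+1}\|\le\|p_{k+1}+\nu_{k+2}-\nu_{k+1}\|=\|(1-\lambda_k)p_k+T\bar x_{k+1}-T\bar x_k\|\le\|p_k\|.$$
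By (i) with $y\in C$, we have $\kappa\eta^2\sum_k\|p_k\|^2\le\operatorname{diam}(X)^2$, and (iii) follows. □

For a symmetric positive definite matrix $Q$, the *linear conjugate gradient method* [6] uses $g_n=Qx_n$, the directions (1.2), and

$$x_{n+1}=x_n+\frac{\|g_n\|^2}{\langle Qd_n,d_n\rangle}d_n,\qquad\beta_n=\beta_n^{FR}:=\frac{\|g_n\|^2}{\|g_{n-1}\|^2}.$$

**Definition 2.4.** Let $m\in\{1,2,\dots,\infty\}$. Denote by $G_n$ the Gram matrix of the vectors $g_k$ $(n-m\le k\le n)$ and $d_k$ $(n-m\le k<n)$, where $k\ge1$. A *conjugate gradient rule of memory $m$* is a prescription
$$\beta_n=\mathcal B_n(G_1,\dots,G_n)\qquad(n\ge2)$$
that returns $\beta_n^{FR}$ whenever its input comes from a run of the linear conjugate gradient method, in any dimension, with $g_1,\dots,g_n\ne0$.

No continuity is required, and any number of scalars may be stored. Given nonzero vectors $g_1,g_2,\dots$, we write throughout

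$$h_n:=g_n/\|g_n\|^2,\qquad w_n:=h_1+\dots+h_n,\qquad w_n:=0\ \text{ for }n\le0.$$

**Proposition 2.5.** *Suppose that*

$$\langle h_n,w_k\rangle=0\qquad\text{whenever } n-m-1\le k<n.\tag{2.3}$$

*Then $\|w_n\|^2=\sum_{k\le n}\|g_k\|^{-2}$, and every conjugate gradient rule of memory $m$ that receives these gradients produces*

$$\beta_n=\beta_n^{FR},\qquad d_n=-\|g_n\|^2w_n.\tag{2.4}$$

*Proof.* The formula for $\|w_n\|$ follows from $h_n\perp w_{n-1}$.

We first recall why the linear method can have arbitrary gradient norms, a fact due to Hestenes and Stiefel [6]. Fix $N$ and an orthogonal basis $\tilde g_1,\dots,\tilde g_N$ of $\mathbb R^N$ with $\|\tilde g_k\|=\|g_k\|$. Define $\tilde d_k$ from this basis by (2.4), and put $\tilde g_{N+1}:=0$. The product $\langle\tilde g_i,\tilde d_j\rangle$ equals $-\|g_j\|^2$ for $i\le j$ and $0$ for $i>j$. Hence the linear map given by $Q\tilde d_k:=\tilde g_{k+1}-\tilde g_k$ satisfies
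$$\langle Q\tilde d_k,\tilde d_j\rangle=\|g_k\|^2\delta_{jk}.$$
So $Q$ is symmetric positive definite. Started at $Q^{-1}\tilde g_1$, the linear method takes unit steps and generates the vectors $\tilde g_k,\tilde d_k$.

Next, for $i<j\le i+m$, condition (2.3) gives
$$\langle h_j,h_i\rangle=\langle h_j,w_i\rangle=0,\qquad\langle h_i,w_i\rangle=\langle h_i,w_j\rangle=\|h_i\|^2,\qquad\langle w_i,w_j\rangle=\|w_i\|^2.$$
These numbers depend only on the norms of the gradients. Thus, if (2.4) holds before the index $n\le N$, the matrices $G_1,\dots,G_n$ coincide with those of the linear run. The rule must return $\beta_n^{FR}$, and (1.2) gives (2.4) at the index $n$. Induction completes the proof. □

## 3. The method and its divergence

We study the method of [12] with its parameters $\beta_n$ supplied by a rule.

---

**Algorithm 1:** Relaxed hybrid steepest descent with a conjugate gradient rule

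**Initialization:** Fix a rule $(\mathcal B_n)$, parameters $\mu,(\alpha_n),(\lambda_n)$ and a point $x_1\in H$. Put $d_1:=-g_1$.

**Step 1:** Put $z_n:=x_n+\gamma_nd_n$ and $x_{n+1}:=P_X((1-\lambda_n)x_n+\lambda_nTz_n)$.

**Step 2:** Put $\beta_{n+1}:=\mathcal B_{n+1}(G_1,\dots,G_{n+1})$ and $d_{n+1}:=-g_{n+1}+\beta_{n+1}d_n$. Increase $n$ by one and repeat from **Step 1**.

---

**Remark 3.1.** (i) Divide $\|g_n\|^2$ or $\langle g_n,g_n-g_{n-1}\rangle$ by one of
$$\|g_{n-1}\|^2,\qquad\langle d_{n-1},g_n-g_{n-1}\rangle,\qquad-\langle d_{n-1},g_{n-1}\rangle.$$
The six quotients are the Fletcher–Reeves, Dai–Yuan, conjugate descent, Polak–Ribière–Polyak, Hestenes–Stiefel and Liu–Storey formulas. All are rules of memory one. So are their positive parts, maxima, minima and convex combinations, and the Hager–Zhang formula [5]. One may also add restarts triggered by a loss of descent or of orthogonality between consecutive gradients.

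(ii) Definition 2.4 does not cover formulas that use iterates or function values. It also excludes periodic restarts and fixed upper bounds on $\beta_n$, since these alter the linear method.

Our first theorem places no restriction on the positive step sizes.

**Theorem 3.2.** *Let $m<\infty$, $\varepsilon\in(0,1)$, $\mu>0$, $(\alpha_n)\subset(0,\infty)$, and $(\lambda_n)\subset[\eta,1]$ with $\eta>0$. Let $H=\mathbb R^{m+3}$ and $f=\frac12\|\cdot\|^2$, and let $X$ be a closed convex set containing the closed unit ball. There are an $\varepsilon$-Lipschitz operator $T$, whose fixed point is a unit vector, and a point $x_1\in X$ such that Algorithm 1 generates the same sequence for every conjugate gradient rule of memory $m$, and*
$$\liminf_{n\to\infty}\|x_n\|=0,\qquad\limsup_{n\to\infty}\|x_n\|\ge\eta/2.$$

*Proof.* Fix a unit vector $v$, and put $K:=3/\eta$ and $M:=2K/\varepsilon$. We construct vectors $h_n$ satisfying (2.3). They determine
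$$x_n=g_n:=h_n/\|h_n\|^2,\qquad z_n:=x_n-\gamma_n\|x_n\|^2w_n.$$
Let $E_n:=\operatorname{span}\{w_k:n-m-1\le k<n\}$, so that (2.3) means $h_n\perp E_n$. Since $\dim E_n\le m+1$, we can always choose a unit vector $b_n$ orthogonal to both $E_n$ and $v$.

**Step 1: the trajectory.** We proceed in blocks $s,s+1,\dots,s+2m+2$, where $s\equiv1\pmod{2m+3}$. At the beginning of each block we require $v\perp E_s$. This holds for $s=1$.

Write $\lambda:=\lambda_s$. Choose $K_2,\dots,K_{2m+2}\ge2K$ so that the positive numbers

$$\gamma_{s+1}\lambda^2,\qquad\gamma_{s+i}/K_i^2\quad(2\le i\le2m+2)\tag{3.1}$$

are distinct. Let $R\ge\max\{2K,s\}$, to be fixed in Step 2, and define

$$h_s:=Rb_s-\frac{1-\lambda}{\lambda}v,\qquad x_{s+1}:=(1-\lambda)x_s+\lambda v,\qquad h_{s+1}:=\frac{x_{s+1}}{\|x_{s+1}\|^2}.\tag{3.2}$$

As $\|x_s\|\le1/R$, we have $\eta/2\le\|x_{s+1}\|\le1$. Both $h_s$ and $x_{s+1}$ are orthogonal to $E_s$, and
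$$\langle x_{s+1},h_s\rangle=(1-\lambda)-(1-\lambda)=0.$$
Hence (2.3) holds at $s$ and $s+1$. The number $\tau:=\langle w_{s+1},v\rangle$ satisfies $|\tau|\le1/\eta+2/\eta=K$.

For $2\le i\le m+1$, put $h_{s+i}:=K_ib_{s+i}$. These vectors are orthogonal to $v$ and $w_{s+1}$, and together with $w_{s+1}$ they span $E_{s+m+2}$. Consequently,
$$v':=v-\tau w_{s+1}/\|w_{s+1}\|^2$$
is orthogonal to $E_{s+m+2}$. Since $\|w_{s+1}\|\ge R\ge2K$, we have $\langle v',v\rangle=\|v'\|^2\ge3/4$, and so $|\tau|/\|v'\|\le2K$. We may therefore choose $t\in\mathbb R$ such that
$$h_{s+m+2}:=-\tau v'/\|v'\|^2+t\,b_{s+m+2}$$
has norm $K_{m+2}$. This vector satisfies (2.3), and it makes $w_{s+m+2}$ orthogonal to $v$.

Finally, put $h_{s+i}:=K_ib_{s+i}$ for $m+3\le i\le2m+2$. Then $w_{s+m+2},\dots,w_{s+2m+2}$ are all orthogonal to $v$, as the next block requires. All points $x_n$ of the block lie in the unit ball.

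**Step 2: separation of the points $z_n$.** Keep the earlier blocks fixed and let $R\to\infty$. Then $\|w_{s+i}\|/R\to1$ for $0\le i\le2m+2$, and $\|x_{s+1}\|\to\lambda$. Hence $z_s\to0$, while the quotients $\|z_{s+i}\|/R$ with $i\ge1$ tend to the distinct numbers (3.1).

Fix $R$ so large that $\|z_s\|\le1$ and that the norms $\|z_{s+i}\|$, $i\ge1$, differ from each other by at least $M$ and exceed $M+\max\{1,\|z_1\|,\dots,\|z_s\|\}$.

**Step 3: the operator.** Put $T:=v$ on the closed unit ball, and

$$Tz_n:=x_n+(x_{n+1}-x_n)/\lambda_n\qquad(n\ge1).\tag{3.3}$$

The only points $z_n$ in the ball are those that begin a block. At these points the two definitions agree, by (3.2). All assigned values have norm at most $K$, and points with different values are at distance at least $M$. Thus $T$ is $\varepsilon$-Lipschitz, and Proposition 2.2(i) extends it to $H$. Its only fixed point is $v$.

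By Proposition 2.5, (3.3) and induction, Algorithm 1 follows the prescribed trajectory for every rule. At the first index $s$ of each block, $\|x_s\|\le1/s$ and $\|x_{s+1}\|\ge\eta/2$. □

In particular, one problem in $\mathbb R^4$ defeats all the formulas in Remark 3.1(i). The choice $X=H$, $\lambda_n=1$ gives the same conclusion for the method of [11].

This example uses both the finite memory of the rule and the repeated approach of the iterates to $u$. For slowly decreasing step sizes, neither is needed.

**Theorem 3.3.** *Let $\alpha_n\ge cn^{-a}$, where $c>0$ and $0<a<1/2$, and let $(\lambda_n)\subset[\eta,1]$ with $\eta>0$. There are constants $0<\sigma\le L$, depending only on $a$ and $\eta$, with the following property. For every $\mu>0$, there are a problem in $\ell_2$ satisfying (A1)–(A3) and $\inf_X\|\nabla f\|>0$, and a point $x_1\in X$, such that Algorithm 1 generates the same sequence for every conjugate gradient rule of any memory. This sequence does not converge weakly.*

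*Proof.* We shall make all gradients mutually orthogonal. The length of $\gamma_nd_n$ will pass one symbol to $T$, and the iterate will store enough earlier symbols to determine $n$.

**Step 1: the symbols.** Choose an integer $p\ge2$ such that
$$\frac1{p-1}<\frac12-a,\qquad(1-\eta)^{p-1}\le\frac\eta2.$$
List all $(p-1)$-tuples of positive integers, without repetition, in nondecreasing order of their largest entry. Put a zero in front of each tuple and concatenate, obtaining $s_1,s_2,\dots$. Define $c_n:=ps_n+r_n$, where $r_n\in\{1,\dots,p\}$ and $r_n\equiv n\pmod p$. For $n\le0$, put $c_n:=0$. Then:

(a) $c_n=O(n^{1/(p-1)})=o(n^{1/2-a})$.

(b) If $c_n=c_k\ne0$, then $n\equiv k\pmod p$.

(c) If $n>k\ge1$, then $c_{n-j}\ne c_{k-j}$ for some $0\le j<2p$.

Property (a) holds because the $k$th tuple has entries at most $\lceil k^{1/(p-1)}\rceil$, and (b) is immediate. In (c), take $j=k$ if $k<2p$. Otherwise, the $2p$ positions ending at $k$ contain a whole tuple, and equality for all $j$ would mean that this tuple is listed twice.

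**Step 2: the trajectory.** Label an orthonormal basis of $\ell_2$ by $e_n$ $(n\ge1)$ and $e_{j,l}$ $(0\le j<2p,\ l\ge0)$. With $\theta:=\eta/8$, put

$$y_n:=\sum_{j=0}^{2p-1}\theta^je_{j,c_{n-j}}+\theta^{2p}e_{n+1},\qquad x_1:=0,\qquad x_{n+1}:=(1-\lambda_n)x_n+\lambda_ny_n.$$

All these points lie in $X:=\{x:\|x\|\le2,\ \langle x,e_1\rangle=0\}$. We have $c_n=1$ exactly for the positive indices $n\equiv1\pmod p$. At these indices,
$$\langle x_n,e_{0,1}\rangle\le(1-\eta)^{p-1}\le\eta/2,\qquad\langle x_{n+1},e_{0,1}\rangle\ge\eta.$$
So $(x_n)$ does not converge weakly.

**Step 3: the gradients.** Put $\delta:=\eta^2\theta^{2p}$ and $\sigma:=\delta/32$. We take $g_n:=\rho_ne_n$, where $0<\rho_1<\min\{\sigma^2/2,1/\gamma_1\}$ and $\rho_n\in[1,3]$ for $n\ge2$, and we define $d_n$ by (2.4). For $n\ge2$,
$$\gamma_n\|d_n\|=\psi_n(\rho_n),\qquad\text{where }\psi_n(\rho):=\gamma_n\sqrt{\rho^4\|w_{n-1}\|^2+\rho^2}.$$
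Whatever the choice of $\rho_2,\dots,\rho_{n-1}$,
$$\psi_n(3)\ge3\psi_n(1),\qquad\psi_n(1)\ge\mu cn^{-a}\max\{1/\rho_1,\sqrt n/3\}.$$
By (a), we can fix $\rho_1$ so small that $\psi_n(1)\ge8(c_n+1)$ for all $n\ge2$.

Successively for $n\ge2$, choose the integer $i_n$ with $\psi_n(1)\le8\cdot2^{i_n}<2\psi_n(1)$. Then $c_n<2^{i_n}$, and continuity provides $\rho_n\in[1,3]$ such that
$$\gamma_n\|d_n\|=8(2^{i_n}+c_n).$$
The integer $2^{i_n}+c_n$ determines $c_n$. Since also $\gamma_1\|d_1\|\le1$, we obtain, for all $n,k\ge1$,

$$c_n\ne c_k\quad\Longrightarrow\quad\|\gamma_nd_n-\gamma_kd_k\|\ge8.\tag{3.4}$$

**Step 4: the operator.** Put $z_n:=x_n+\gamma_nd_n$. Let $n>k\ge1$, and let $j$ be the least index given by (c). Then
$$\|y_n-y_k\|^2\le2\sum_{i\ge j}\theta^{2i}\le4\theta^{2j}.$$
We claim that $\|z_n-z_k\|\ge4\theta^j$. For $j=0$, this follows from (3.4) and $\|x_n-x_k\|\le4$.

Suppose that $j\ge1$. Then $n\equiv k\pmod p$ by (b), and $n-j\ge1$ because $c_{n-j}\ne c_{k-j}$. Put $e:=e_{j-1,c_{n-j}}$. Each $\langle y_i,e\rangle$ is either $0$ or $\theta^{j-1}$. The second value occurs for $i=n-1$, so
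$$\langle x_n,e\rangle\ge\eta\theta^{j-1}.$$
By (b), it can occur only for $i\equiv k-1\pmod p$, and it does not occur for $i=k-1$. Thus only indices $i\le k-1-p$ contribute to $\langle x_k,e\rangle$, and
$$\langle x_k,e\rangle\le(1-\eta)^p\theta^{j-1}\le\eta\theta^{j-1}/2.$$
All directions $d_i$ are orthogonal to $e$. Hence $\|z_n-z_k\|\ge\eta\theta^{j-1}/2=4\theta^j$, as claimed.

The assignment $z_n\mapsto y_n$ is therefore well defined and $\frac12$-Lipschitz. Extend it by Proposition 2.2(i) and compose with $P_X$. The resulting contraction $T$ satisfies $Tz_n=y_n$ and has its fixed point in $X$.

**Step 5: the objective.** Let $n\ge2$. The coordinate $\langle x_k,e_n\rangle$ is zero for $k<n$, equals $\lambda_{n-1}\theta^{2p}$ for $k=n$, and is at most $(1-\eta)\lambda_{n-1}\theta^{2p}$ for $k>n$. Hence
$$\langle g_n,x_k-x_n\rangle\le-\delta\qquad(k\ne n).$$
Consider the $4$-Lipschitz affine functions
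$$\phi_1(x):=\langle g_1,x\rangle-\delta/2,\qquad\phi_n(x):=\langle g_n-\sigma x_n,x-x_n\rangle\quad(n\ge2).$$
We have $\phi_1(x_k)=-\delta/2$ for all $k$. For $n\ge2$, we have $\phi_n(x_n)=0$ and $\phi_n(x_k)\le-\delta+8\sigma=-3\delta/4$ when $k\ne n$. So at $x_k$ the function $\phi_k$ exceeds every other one by at least $\delta/4$. It follows that the convex Lipschitz function $\phi:=\sup_n\phi_n$ equals $\phi_k$ on the ball of radius $\sigma$ about $x_k$.

Put $t:=\sigma/8$ and $f:=\phi^t+\frac\sigma2\|\cdot\|^2$. By Proposition 2.2(ii), (A1) holds with $L:=\sigma+8/\sigma$. If $\|x-x_k\|<\sigma/2$, the point $x-t\nabla\phi_k$ lies in the interior of the above ball, so it is the minimizer defining $\phi^t(x)$. Therefore
$$\nabla f(x)=g_k+\sigma(x-x_k)\qquad\text{whenever }\|x-x_k\|<\sigma/2.$$
In particular, $\nabla f(x_k)=g_k$ and $u=-\rho_1e_1/\sigma$. By (2.1), $\|\nabla f\|\ge\rho_1$ on $X$.

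Condition (2.3) holds for every $m\le\infty$. By Proposition 2.5 and induction, every rule generates the sequence of Step 2. □

## 4. Some converse results

We now show that the exponent $1/2$ in Theorem 3.3 cannot be increased, and that finite memory is needed in Theorem 3.2.

Let $\omega_n\in[0,\pi]$ be the angle between $g_n$ and $d_{n-1}$, and consider the formula

$$\beta_n:=\sin\omega_n\cdot\max\left\{0,\ \min\left\{\frac{\langle g_n,g_n-g_{n-1}\rangle}{\|g_{n-1}\|^2},\ \beta_n^{FR}\right\}\right\},\tag{4.1}$$

with $\beta_n:=0$ if one of $g_n,g_{n-1},d_{n-1}$ vanishes. Without the factor $\sin\omega_n$, this is the hybrid formula of Hu and Storey [7]. In the linear method, $g_n$ is orthogonal to $g_{n-1}$ and $d_{n-1}$, so (4.1) is a conjugate gradient rule of memory one.

The next proof uses two familiar ideas: estimating $\|d_n\|/\|g_n\|^2$, as in [1], and the fact that a short step makes the Polak–Ribière–Polyak parameter small [3].

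**Theorem 4.1.** *Assume (A1)–(A3), and suppose that $\nabla f$ has no zero in $X$. Let $(\alpha_n),(\lambda_n)$ be admissible with $\sqrt n\,\alpha_n\to0$, and let $\mu\in(0,2\sigma/L^2)$. Then Algorithm 1 with the rule (4.1) converges strongly to $x^*$ from every starting point.*

*Proof.* Since $u\notin X$, (2.1) shows that $(\|g_n\|)_{n\ge2}$ is bounded above and bounded away from zero. Put $v_n:=-d_n/\|g_n\|^2$ for $n\ge2$. For $n\ge3$, we have $v_n=h_n+t_nv_{n-1}$ with $0\le t_n\le\sin\omega_n$. Thus
$$\begin{aligned}\|v_n\|^2&\le\|h_n\|^2+2\|h_n\|\|v_{n-1}\||\cos\omega_n|+\|v_{n-1}\|^2\sin^2\omega_n\\&\le2\|h_n\|^2+\|v_{n-1}\|^2,\end{aligned}$$
and the final bound also holds if $d_{n-1}=0$. Hence $\|d_n\|=O(\sqrt n)$ and $\gamma_nd_n\to0$.

Fix $N$. Compare the iterates with the sequence that starts at $x_{n-N}$ and applies $\Phi_{\lambda_{n-N}},\dots,\Phi_{\lambda_n}$ in turn. By (2.2) and nonexpansiveness, corresponding points differ by at most $\sum_{k=n-N}^n\gamma_k\|d_k\|$, which tends to zero. Proposition 2.3(iii) gives
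$$\limsup_{n\to\infty}\|x_{n+1}-x_n\|\le\frac{\operatorname{diam}(X)}{\eta\sqrt{\kappa N}}.$$
As $N$ is arbitrary, $x_{n+1}-x_n\to0$. Consequently,
$$0\le\beta_n\le L\|g_n\|\|x_n-x_{n-1}\|/\|g_{n-1}\|^2\to0,$$
and Proposition 2.1 applies to the sequence $(\beta_n)$ produced by the rule. □

For general problems, consider the following rule of unlimited memory:

$$\beta_n:=\begin{cases}\beta_n^{FR}&\text{if }g_1,\dots,g_n\text{ are nonzero and mutually orthogonal},\\0&\text{otherwise.}\end{cases}\tag{4.2}$$

Its purpose is to locate the threshold, and it is not meant for computation.

**Theorem 4.2.** *Assume (A1)–(A3). Let $(\alpha_n),(\lambda_n)$ be admissible with $\sup_n\sqrt n\,\alpha_n<\infty$, and let $\mu\in(0,2\sigma/L^2)$. Then Algorithm 1 with the rule (4.2) converges strongly to $x^*$ from every starting point.*

*Proof.* If the second alternative of (4.2) occurs once, it persists, and Proposition 2.1 applies. We may therefore assume that all gradients are nonzero and mutually orthogonal, so that (2.4) holds. Put
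$$G:=\sup_n\|g_n\|,\qquad\Gamma:=\sup_n\sqrt n\,\gamma_n,\qquad\xi_n:=\gamma_nd_n,\qquad A_n:=\frac{\|g_n\|\|w_n\|}{\sqrt n}.$$
Then

$$\|w_n\|^2\ge n/G^2,\qquad\|g_n\|\le GA_n,\qquad\|\xi_n\|\le\Gamma A_n\|g_n\|.\tag{4.3}$$

We begin with an observation.

$(*)$ *If, along some subsequence, $A_n$ is bounded and $g_n\to0$, then $u\in C$.*

Indeed, along a further subsequence we have $x_n\to u$, $\xi_n\to0$ and $\lambda_n\to\lambda$. Hence $g_{n+1}\to\nabla f(\Phi_\lambda u)$. A bounded orthogonal sequence is weakly null, so this limit is zero. Thus $\Phi_\lambda u=u$, and Proposition 2.3(ii) gives $(*)$.

**Case I:** $\liminf_nA_n=0$. By (4.3) and $(*)$, we have $u=x^*$. Put $r_n:=\|x_n-u\|$. Orthogonality gives
$$\|x_{n+1}-x_n\|\ge\|g_{n+1}-g_n\|/L\ge\sigma r_n/L,$$
whereas $\|x_{n+1}-\Phi_{\lambda_n}x_n\|\le\Gamma LA_nr_n$ by (2.2). If $A_n$ is small enough, it follows that $\|\Phi_{\lambda_n}x_n-x_n\|\ge\sigma r_n/(2L)$. Proposition 2.3(i) then yields
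$$r_{n+1}\le\Big(\sqrt{1-\kappa\sigma^2/(4L^2)}+\Gamma LA_n\Big)r_n.$$
So there are $a_1>0$ and $\vartheta\in(0,1)$ such that $A_n\le a_1$ implies $r_{n+1}\le\vartheta r_n$.

Put $q_n:=Lr_n\|w_n\|$, so that $\sqrt nA_n\le q_n\le(L/\sigma)\sqrt nA_n$. If $q_n\le a_1\sqrt n$, then
$$q_{n+1}^2=L^2r_{n+1}^2\big(\|w_n\|^2+\|g_{n+1}\|^{-2}\big)\le\vartheta^2a_1^2n+L^2/\sigma^2.$$
For large $n$, the right side is at most $a_1^2n$. The inequality $q_n\le a_1\sqrt n$ holds for infinitely many $n$, and hence for all large $n$. Therefore $r_n\to0$.

**Case II:** $a_0:=\inf_nA_n>0$. We show that this is impossible. We have
$$1-\frac{\|w_{n-1}\|^2}{\|w_n\|^2}=\frac{\|w_n-w_{n-1}\|^2}{\|w_n\|^2}=\frac1{nA_n^2}=O(1/n).$$
Put $t_n:=\sqrt n/\|w_n\|$ and $\hat w_n:=w_n/\|w_n\|$. It follows that

$$t_{n+1}/t_n\to1,\qquad\hat w_{n+1}-\hat w_n\to0,\qquad\log\|w_n\|^2=\sum_{k\le n}\frac1{kA_k^2}+O(1).\tag{4.4}$$

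The set $S:=\{n:A_n\le2\}$ has positive upper density. Otherwise the last sum would be at most $(\frac14+o(1))\log n$, contrary to (4.3). Note also that

$$\|g_n\|=t_nA_n,\qquad\xi_n=-t_n\zeta_n\hat w_n,\qquad\text{where }\zeta_n:=\sqrt n\,\gamma_nA_n^2.\tag{4.5}$$

Put $K^2:=25/\sigma^2+1$ and $c_0:=\sigma a_0/(2L^2)$. Fix an integer $N>4K^2/(\kappa c_0^2)$, and let $B:=N^3$. We claim that

$$A_{n+i}\quad\text{and}\quad\|Tx_{n+i}-x_{n+i}\|/t_n\quad\text{are bounded for }n\in S,\ 0\le i\le B.\tag{4.6}$$

If $u\notin C$, then $\inf_{n\in S}t_n>0$ by $(*)$, and (4.6) follows from (4.4), (4.5) and the boundedness of the iterates. If $u\in C$, then $\|x_{n+1}-u\|\le\|x_n-u\|+\|\xi_n\|$, so
$$A_{n+1}\le2L(1/\sigma+\Gamma A_n)A_n$$
for large $n$. Applying this at most $B$ times, and using $\|Tx-x\|\le2\|x-u\|$, we again obtain (4.6).

Thus the vectors $(\lambda_{n+i},\zeta_{n+i})_{0\le i<B}$, $n\in S$, form a bounded subset of $\mathbb R^{2B}$. Given $\epsilon\in(0,1)$, divide this subset into finitely many parts of diameter at most $\epsilon$. For one part, the corresponding indices $n_1<n_2<\cdots$ have positive upper density. Hence $n_{j+B+1}-n_j$ is bounded along a subsequence. This gives arbitrarily large pairs $n<k$ of these indices for which $k-n$ is bounded and exceeds $B$.

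For such a pair, put
$$\Delta_i:=(x_{k+i}-x_{n+i})/t_n\qquad(0\le i\le B).$$
If $n$ is large, (4.4)–(4.6) give $\|\xi_{k+i}-\xi_{n+i}\|\le2\epsilon t_n$ for $i<B$. By (2.2) and (4.6),
$$\|x_{k+i+1}-\Phi_{\lambda_{n+i},\xi_{n+i}}(x_{k+i})\|\le C_1\epsilon t_n,$$
where $C_1$ is independent of $\epsilon$ and of the pair. By (2.1) and (4.6), the vectors $\Delta_i$ have a bound with the same independence. Proposition 2.3(i) therefore yields
$$\|\Delta_{i+1}\|^2\le\|\Delta_i\|^2-\kappa\|\Delta_{i+1}-\Delta_i\|^2+C_2\epsilon\qquad(i<B),$$
with $C_2$ likewise independent. Choose $\epsilon$ so that $BC_2\epsilon\le1$. Since $n,k\in S$, we have $\|\Delta_0\|\le5/\sigma$ for large $n$. Summation gives

$$\max_{i\le B}\|\Delta_i\|^2\le K^2,\qquad\kappa\sum_{i<B}\|\Delta_{i+1}-\Delta_i\|^2\le K^2.\tag{4.7}$$

Let $v_i$ be the unit vector in the direction of $g_{k+i}-g_{n+i}$. As $k-n>B$, the vectors $v_0,\dots,v_B$ are orthonormal. By (A1), for large $n$,
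$$\langle v_i,\Delta_i\rangle\ge\frac{\sigma\|g_{k+i}-g_{n+i}\|}{L^2t_n}\ge\frac{\sigma\|g_{n+i}\|}{L^2t_n}\ge c_0.$$

Divide $\{0,\dots,B-1\}$ into $N^2$ intervals of $N$ integers. By (4.7), one interval $I$ satisfies
$$\sum_{i\in I}\|\Delta_{i+1}-\Delta_i\|^2\le K^2/(\kappa N^2).$$
If $i_0:=\min I$, the Cauchy–Schwarz inequality gives $\|\Delta_i-\Delta_{i_0}\|\le K/\sqrt{\kappa N}\le c_0/2$ for $i\in I$. Hence $\langle v_i,\Delta_{i_0}\rangle\ge c_0/2$ for all $i\in I$. Bessel's inequality now gives $Nc_0^2/4\le K^2$, contrary to the choice of $N$. So only Case I can occur. □

Given admissible $(\alpha_n)$ and $(\lambda_n)$, call a rule *reliable* on a class of problems if Algorithm 1 converges strongly to $x^*$ for every problem in the class, every $\mu\in(0,2\sigma/L^2)$ and every starting point. The four theorems combine as follows.

**Corollary 4.3.** *Let $\alpha_n=n^{-a}$ with $0<a\le1$, and let $(\lambda_n)\subset[\eta,1-\eta]$ with $\eta>0$.*

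(i) *On the class of all problems satisfying (A1)–(A3), in arbitrary real Hilbert spaces, a reliable conjugate gradient rule exists if and only if $a\ge1/2$. No reliable rule has finite memory.*

(ii) *On the subclass in which $\nabla f$ has no zero in $X$, a reliable rule also exists if and only if $a\ge1/2$. For $a>1/2$, the rule (4.1), of memory one, is reliable.*

## 5. Conclusion

The hypothesis $\beta_n\to0$ in [12, Theorem 3.2] cannot be replaced by any conjugate gradient rule of finite memory in the sense of Definition 2.4, whatever the step sizes. With unlimited memory and steps $n^{-a}$, $0<a\le1$, it can be replaced exactly when $a\ge1/2$. Our counterexamples depend on the parameter sequences and concern a particular starting point, so they describe the worst case only. We have not determined whether finite memory suffices in Corollary 4.3(ii) at the endpoint $a=1/2$.
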